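# The Price of Convergence: Optimal Stability and Generalization Limits for Muon and Every Nonconvex Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work seeks variants of the Muon optimizer that keep its convergence rate on nonconvex losses and have $O(1/N)$ uniform stability, where $N$ is the training sample size. We prove that no such optimizer exists, and we determine the optimal trade-off up to logarithms. For Lipschitz losses with a smooth population risk, the best uniform stability of any algorithm that reaches population gradient norm $\epsilon$ is $\tilde\Theta\big(\frac{1}{N\epsilon^5}\big)$. Muon attains it without a singular-value gap condition. If every sample loss is smooth, the optimum is $\tilde\Theta\big(\frac{1}{N\epsilon^4}\big)$, attained by variance-reduced Muon.

Above a constant level, the same lower bounds hold for the generalization error itself. Thus the rates $N^{-1/4}$ and $N^{-1/3}$ are attainable in the two settings, but every algorithm polynomially faster than $N^{-1/5}$ and $N^{-1/4}$, respectively, has a diverging worst-case generalization error. Both thresholds are sharp. The lower bounds allow unlimited computation and data reuse, and they use very high dimension.

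## 1 Introduction

Muon [2] updates a matrix parameter along the orthogonal factor of a momentum matrix. On smooth nonconvex problems it reaches gradient norm $O(T^{-1/4})$ in $T$ iterations, and variance reduction gives $O(T^{-1/3})$ [3,4]. These exponents are optimal for stochastic gradient oracles [5,6].

Its generalization is less well understood. Following the stability analysis of SGD [7], Huang, Luo and Chen [1] give an $O\big(\frac{1}{N\kappa^T}\big)$ bound for Muon, where $\kappa$ is a singular-value gap. They also introduce MiMuon, for which they state an $O(1/N)$ bound and an $O(T^{-1/4})$ convergence rate. For large $T$, however, the first statement uses step size $1/T$ and the second uses $T^{-3/4}$. Other recent stability bounds cover smoothed orthogonalization [8] and heavy-tailed noise [9]. This leaves a basic question:

*How well can any optimizer generalize if it must also converge?*

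Trade-offs between stability and convergence are known for convex losses [11,12]. Lower bounds are also known for particular methods. The stability of SGD is studied in [10], and one-pass SGD can have a small population risk together with a large training loss [13]. In convex learning, regularization removes this large gap at no cost in rate [16]. The closest results that apply to all algorithms are the memorization bounds for convex learning in [14]. We show that in nonconvex learning a large gap is forced on every sufficiently accurate algorithm, even one that knows each sampled loss completely, as in the global oracle model of [15].

**Table 1.** Stability and convergence on nonconvex losses. The last two rows assume smooth sample losses.

| Algorithm | Reference | Gradient norm | Uniform stability |
|---|---|---|---|
| Muon | [1] | separate analysis | $O(1/(N\kappa^T))$ |
| MiMuon, step size $1/T$ | [1] | no vanishing bound | $O(1/N)$ |
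| Muon | Theorems 1, 3 | $O(T^{-1/4})$ | $O(T^{5/4}/N)$ |
| **Any algorithm** | Theorem 2 | $O(T^{-1/4})$ | $\tilde\Omega(T^{5/4}/N)$ |
| Variance-reduced Muon | Theorems 1, 3 | $O(T^{-1/3})$ | $O(T^{4/3}/N)$ |
| **Any algorithm** | Theorem 2 | $O(T^{-1/3})$ | $\tilde\Omega(T^{4/3}/N)$ |

In the lower bounds, $T$ only parametrizes the accuracy. Running time is unrestricted.

### Contributions

1. We determine the optimal uniform stability of convergent nonconvex learning, up to logarithms. The goal of combining $O(1/N)$ stability with a polynomial convergence rate is unattainable.
2. We lower bound the actual generalization error of every accurate algorithm. Reaching gradient norm $\epsilon$ with bounded generalization error takes $\tilde\Theta(\epsilon^{-5})$ examples, although $O(\epsilon^{-4})$ suffice without that requirement. For smooth sample losses the exponents are $4$ and $3$.
3. We show that Muon and its variance-reduced version attain these limits for every matrix shape. This direction is elementary, and the main work is in the lower bounds.

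## Notations

Let $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ entrywise, and $x|_I$ for the restriction of $x$ to coordinates in $I$. The function $\mathrm{clip}$ projects a real number onto $[0,1]$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ denotes absolute constants, and tildes hide powers of $\log(2+N+1/\epsilon)$.

## 2 Preliminaries

### 2.1 Problem Setup

For $W\in\mathbb R^{r\times r'}$ with $r\le r'$, and an i.i.d. sample $S=(\xi_1,\dots,\xi_N)$ from $\mathcal D$, let
$$F(W)=\mathbb E_{\xi\sim\mathcal D}f(W;\xi),\qquad F_S(W)=\frac1N\sum_{i=1}^Nf(W;\xi_i).$$
An algorithm is any randomized map $S\mapsto A(S)$. It may depend on $f$, but it does not know $\mathcal D$. We call it **$\epsilon$-accurate** on $\mathcal D$ if
$$\mathbb E_{A,S}\,\|\nabla F(A(S))\|_*/\sqrt r\le\epsilon .$$
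Since $\|\cdot\|_*/\sqrt r\le\|\cdot\|$, our lower bounds also cover accuracy in the Frobenius norm. The case $r=1$ is ordinary vector optimization.

### 2.2 Definition of Generalization Error

As in [1], the generalization error is $\big|\mathbb E_{A,S}[F(A(S))-F_S(A(S))]\big|$.

### 2.3 Algorithmic Stability

**Definition 1.** The uniform stability of $A$ is
$$\gamma(A)=\sup_{S,S',\xi}\mathbb E_A\big[f(A(S);\xi)-f(A(S');\xi)\big],$$
where $S,S'$ differ in one example and $\xi$ ranges over the example space.

**Lemma 1** ([7,16]). *The generalization error is at most $\gamma(A)$.*

## 3 The Muon Optimizer

Algorithm 1 is Muon when $\alpha=0$. When $\alpha=1$, it uses the recursive momentum of [24].

> **Algorithm 1.** Input: $T\le N$, $\eta>0$, $\beta\in(0,1]$, $\alpha\in\{0,1\}$.
>
> 1. Set $W_{-1}=W_0=M_0=0$. Draw distinct indices $i_1,\dots,i_T\in[N]$ uniformly, and write $f_t=f(\cdot;\xi_{i_t})$.
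> 2. For $t=1,\dots,T$, set
> $$M_t=\beta\nabla f_t(W_{t-1})+(1-\beta)\big[M_{t-1}+\alpha(\nabla f_t(W_{t-1})-\nabla f_t(W_{t-2}))\big].$$
> With the compact SVD $M_t=U_t\Sigma_tV_t^\top$, set $W_t=W_{t-1}-\frac{\eta}{\sqrt r}U_tV_t^\top$.
> 3. Return a uniformly random element of $W_0,\dots,W_{T-1}$.

## 4 Generalization Analysis

The first four assumptions are those of [1], with constants normalized to one.

**Assumption 1 (Population smoothness).** $F$ is $1$-smooth.

**Assumption 2 (Lipschitzness).** Every $f(\cdot;\xi)$ is nonnegative, differentiable and $1$-Lipschitz.

**Assumption 3 (Bounded variance).** $\nabla f(W;\xi)$ has mean $\nabla F(W)$ and variance at most $1$.

**Assumption 4 (Initial gap).** $F(0)-\inf F\le1$.

**Assumption 5 (Sample smoothness).** Every $f(\cdot;\xi)$ is $1$-smooth.

Let $\mathcal P_5$ be the class of problems satisfying Assumptions 1–4, and $\mathcal P_4$ the class satisfying all five. The subscript $p$ is the exponent in our results. We tune Algorithm 1 by
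$$(\alpha,\eta,\beta)=\begin{cases}(0,\;T^{-3/4},\;T^{-1/2}),&p=5,\\(1,\;T^{-2/3},\;T^{-2/3}),&p=4.\end{cases}\tag{1}$$

**Theorem 1.** *Let $p\in\{4,5\}$, $0<\epsilon\le1$ and $N\ge T=\lceil(8/\epsilon)^{p-1}\rceil$. On $\mathcal P_p$, Algorithm 1 with (1) is $\epsilon$-accurate. Its uniform stability and generalization error are at most*
$$\frac{2T^{p/(p-1)}}{N}=O\Big(\frac1{N\epsilon^p}\Big).$$

Our main result is the converse.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $p\in\{4,5\}$, $N,r\ge1$, $\mathcal L=\log(2+N+1/\epsilon)$ and $0<\epsilon\le c/\mathcal L^3$. There are a width $r'$, a loss $f$ on $\mathbb R^{r\times r'}$, and a family of distributions, all giving problems in $\mathcal P_p$, such that every algorithm $A$ that is $\epsilon$-accurate on the family satisfies*
$$\gamma(A)\ge\frac{c}{\mathcal L^{16}N\epsilon^p}.\tag{2}$$
*Moreover, for some distribution in the family,*
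$$\mathbb E\big[F_S(A(S))-F(A(S))\big]\ge\frac{c}{\mathcal L^{16}N\epsilon^p}-1.\tag{3}$$

Taking $\epsilon=8N^{-a}$ in both theorems gives the following.

**Corollary 1.** *Let $0<a\le\frac1{p-1}$. Among algorithms that are $8N^{-a}$-accurate on $\mathcal P_p$:*

- *the optimal worst-case uniform stability is $\tilde\Theta(N^{pa-1})$;*
- *if $a<1/p$, the optimal worst-case generalization error tends to zero;*
- *if $a>1/p$, it is $\tilde\Theta(N^{pa-1})$ and tends to infinity.*

**Remark 1.** By (2), an algorithm with dimension-free $O(1/N)$ stability cannot guarantee even the accuracy $\log^{-5}N$ for large $N$. Hence no tuning of MiMuon, and no other optimizer, has both guarantees of [1] at once. Since losses are $1$-Lipschitz, (2) also lower bounds $\sup_{S,S'}\mathbb E\|A(S)-A(S')\|$ under any coupling.

**Remark 2.** In (3), the training loss exceeds the population loss. This is the underfitting found for SGD in [13], now forced on every accurate learner. The error can diverge because the assumptions bound gradients and not loss values.

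**Remark 3 (Proof ideas).** We hide a unit vector at each node of a tree of depth $K$. Descending one level requires estimating that vector from examples with noise variance $n$. Each accurate estimate identifies $\Omega(n)$ training examples, and these carry no information below the chosen child. A correct leaf therefore identifies $\Omega(Kn)$ examples, however large $N$ is.

We build a smooth risk whose approximate stationary points all have norm at least $K$ on correct leaves. At such a point, the identified examples pay a large penalty that fresh examples almost never pay.

The tracing idea comes from interactive fingerprinting [17,18]. Its difficulty when the learner knows the prior and the adversary's strategy is studied in [19,20]. Our potential is related to the chains of [22], and simulating local search by a smooth landscape follows the spirit of [21]. To do this with only logarithmic losses, we use a periodic clock and error-correcting tensor squaring.

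## 5 Convergence Analysis

The next theorem follows the known analysis of normalized momentum [3,4,23,24]. We prove it for completeness.

**Theorem 3.** *On $\mathcal P_p$, Algorithm 1 with (1) is $8T^{-1/(p-1)}$-accurate.*

## 6 Conclusion

Convergence on nonconvex losses has an unavoidable cost in stability and generalization. Under the assumptions of [1], Muon already pays the least possible worst-case cost in stability, up to logarithms. Better guarantees must use further structure.

Two questions remain. Our instances have dimension $\exp(\mathrm{poly}(N/\epsilon))$, and we do not know whether polynomial dimension suffices. Also, (2) is tight for all $N$ covered by Theorem 1, while (3) determines the generalization error only above a constant level.

## Appendix A: Generalization Analysis

### A.1 Proof of Theorem 1

Accuracy follows from Theorem 3. Run Algorithm 1 on neighboring datasets with the same randomness. The outputs agree unless the changed index is drawn, which has probability $T/N$. Every step has norm at most $\eta$, so the outputs are within $2\eta T$ of each other. Hence $\gamma(A)\le2\eta T^2/N$. Apply (1) and Lemma 1. ∎

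### A.2 Two Geometric Lemmas

The first lemma gives a smooth penalty for violating a Lipschitz equation.

**Lemma 2.** *Let $g$ be a $9$-Lipschitz map between Euclidean spaces, and let $0<\rho\le1$. There is a $10$-Lipschitz, $(C/\rho)$-smooth function $H^g(z,y)\in[0,10]$ such that, whenever $e=y-g(z)$ has norm at most $8$,*
$$H^g\ge\|e\|-\rho,\qquad H^g\le2\langle\nabla_yH^g,e\rangle+22\rho.\tag{4}$$

*Proof.* The function $\phi(z,y)=\min(\|y-g(z)\|,10)$ is $10$-Lipschitz. With $\vartheta=\rho/10^4$, put
$$H^g(x)=\sup_a\inf_b\Big\{\phi(b)+\frac{\|b-a\|^2}{4\vartheta}-\frac{\|a-x\|^2}{2\vartheta}\Big\}.$$
For every bounded uniformly continuous $\phi$ on a Hilbert space, this function is $(1/\vartheta)$-smooth [25].

The operation is monotone and commutes with translations and with adding constants. So it preserves bounds and Lipschitz constants. For $10$-Lipschitz inputs, the optimizers satisfy $\|b-a\|\le40\vartheta$ and $\|a-x\|\le20\vartheta$. Thus the value at $x$ depends only on the input within distance $60\vartheta$ of $x$, and is monotone in it. In particular, $|H^g-\phi|\le\rho$.

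If $\|e\|<\rho$, the second inequality follows from $H^g\le2\rho$ and $\|\nabla H^g\|\le10$. Otherwise, $\phi$ has derivative at least $1/2$ in the fixed direction $(0,e/\|e\|)$ throughout the ball of radius $100\vartheta$ about $(z,y)$. Comparing $\phi$ with its small translates gives the same derivative bound for $H^g$ at $(z,y)$. Hence $2\langle\nabla_yH^g,e\rangle\ge\|e\|\ge H^g-\rho$. ∎

The second lemma squares a tensor while correcting errors. Its proof uses the nearest-point argument for sets of positive reach [26].

**Lemma 3.** *Let $\mathcal M=\{w^{\otimes k}:w\in\mathbb R^{2d},\ \|w\|=1\}$. There is a $9$-Lipschitz map $\mathsf S_k$ with $\|\mathsf S_k(z)\|\le\|z\|$ and the following property. If $z/\|z\|$ is within $1/6$ of $\mathcal M$, with nearest point $a$, then $\mathsf S_k(z)=\|z\|\,a\otimes a$.*

*Proof.* Let $a=w^{\otimes k}$ and $a'=w'^{\otimes k}$, where $w'=w\cos\phi+e\sin\phi$ for a unit vector $e\perp w$. Put $s=\langle a,a'\rangle=\cos^k\phi$. The unit tangent $t$ to $\mathcal M$ at $a$ induced by $e$ satisfies
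$$\langle t,a'\rangle^2=k\cos^{2k-2}\phi\,\sin^2\phi\ge s^2(1-s^2).$$
So the part of $a'-a$ orthogonal to $t$ has squared norm at most
$$2(1-s)-s^2(1-s^2)=(1-s)^2(s^2+2s+2)\le\tfrac54\|a-a'\|^4.$$
Suppose $a,a'$ are nearest points to $z,z'$, at distances at most $1/6$. Since $z-a\perp t$, we have $\langle z-a,a'-a\rangle\le\frac14\|a-a'\|^2$. Adding the symmetric inequality gives $\|a-a'\|\le2\|z-z'\|$.

Thus $z\mapsto a\otimes a$ is well defined and $4$-Lipschitz on unit vectors within $1/6$ of $\mathcal M$. By Kirszbraun's theorem it extends to the unit sphere with the same constant. Project the values onto the unit ball and extend homogeneously. The resulting Lipschitz constant is at most $1+2\cdot4$. ∎

### A.3 The Hard Instance

We construct an unnormalized vector problem and rescale it in A.6.

**Parameters.** Let $Q=\lceil2+N+1/\epsilon\rceil$ and $d=Q^{C_0}$. Choose the integer $J$ so that $m=2^{J-4}\in[400d,800d)$. Then $J=\Theta(\mathcal L)$. Let $n,K$ be positive integers with $\sqrt n\le K\le n\le Q^2$. Set $c_0=10^{-6}$ and
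$$\mu=\frac{c_0}{2J+4},\quad\rho=c_1\mu,\quad\nu=\rho^2,\quad\Lambda=\frac{C_1}{\rho},\quad R=\frac{C_2JK}{\nu},\quad\delta=\frac1{32N(K+J+2)}.$$
We first fix a small absolute constant $c_1$, and then large constants $C_1,C_2,C_0$ in that order. A quantity is *negligible* if it is at most $(QJ)^Cd^{-1/4}$, with $C$ independent of $C_0$. A large integer $C_0$ makes such a quantity smaller than any prescribed inverse polynomial in $QJ$.

**The tree.** For a string $\iota\in[2d]^m$, let $(\hat\pi',\hat\pi'')\in\mathbb R^d\times\mathbb R^d$ be its vector of empirical frequencies. Put $c_\iota=\sqrt{\hat\pi'}-\sqrt{\hat\pi''}$, so that $\|c_\iota\|\le1$. Take a rooted tree of depth $K$ in which each non-leaf $v$ has the children
$$(v,\iota,t),\qquad\iota\in[2d]^m,\quad t\in\delta\mathbb Z\cap[1/2,1].$$

An ordinary example is a tuple $\xi=(X_v)$, indexed by non-leaves, with $X_v\in\mathbb R^d$ and $\|X_v\|\le2\sqrt n$. Its *discrepancy* on the edge to $(v,\iota,t)$ is $|\langle c_\iota,X_v\rangle-t|$. Define
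$$\mathrm{dev}_{\rm root}=0,\qquad\mathrm{dev}_{(v,\iota,t)}=\max\big\{\mathrm{dev}_v-1,\ |\langle c_\iota,X_v\rangle-t|/\delta\big\}.$$
For $k\in[J+1]$, let $\omega_{k,v}=\mathrm{clip}(k+1-\mathrm{dev}_v)$, and let $\Omega_k$ be the diagonal matrix of these weights. Note that
$$\omega_{k,v}>0\ \Longrightarrow\ \omega_{k+1,v}=1.\tag{5}$$
The example is *dead* at $v$ if some edge on the path to $v$ has discrepancy at least $1/(32N)$. Otherwise it is *live* at $v$. At a dead node $\mathrm{dev}_v>J+2$, so all the weights vanish.

**The distributions.** The family is indexed by tuples $O=(O_v)$ of orthogonal $d\times d$ matrices. Let $e_0,\dots,e_{d-1}$ be the standard basis and $\theta_v=O_ve_0$. To sample from $\mathcal D_O$, draw
$$z=e_0\pm\sqrt n\,e_j$$
with a uniform sign and a uniform $j\in[d-1]$, and set $X_v=O_vz$. Then *censor* the example: replace $X_v$ by zero wherever it is dead. Censoring changes neither the weights nor the products $\omega_{k,v}X_v$, so it will not change the loss.

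A superscript $\circ$ denotes evaluation at the noiseless, uncensored example $X_v=\theta_v$. A leaf is *true* if $\mathrm{dev}^\circ_v<J+1$. Every noiseless discrepancy on the path to a true leaf is below $1/(32N)$.

**Variables.** The parameter is $w=(\tau,u,y_1,\dots,y_J)$, where $\tau\in\mathbb R$ is a clock. The vectors $u$ and $y_J$ have one coordinate per non-root node. We write $u_{[l]}$ for the coordinates at depth $l$. Each other $y_j$ has one block $y_{j,v}$ per non-leaf. This block lies in $\mathbb R$ for $j=1$, in $\mathbb R^d$ for $j=2$, and in $(\mathbb R^{2d})^{\otimes2^{j-3}}$ for $3\le j<J$.

Fix a smooth $\varphi$ with $0\le\varphi'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. The clipping map $\Pi_s(z)=s\varphi(\|z\|/s)z/\|z\|$ is $1$-Lipschitz, has norm at most $2s$, and has second derivative bounded by $C/s$. Put
$$\bar u=\Pi_{2R}(u),\qquad\bar y_j=\Pi_5(y_j),\qquad x=\bar u-\lambda(\tau)\Omega_1\bar y_J .$$

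**The clock.** The functions $\lambda,b_1,\dots,b_J,q$ have period $J+2$, divided into phases of length one. At local time $t\in[0,1]$ in a phase, let $\varsigma=3t^2-2t^3$.

| Phase | $\lambda$ | Weights $b_i$ | $q'$ |
|---|---|---|---|
| $j\le J$ | $0$ | $1$ for $i<j$; $\varsigma$ for $i=j$; $0$ for $i>j$ | $-\mu$ |
| $J+1$ | $\varsigma$ | $1-\varsigma$ | $-\mu+c_0\lambda\lambda'$ |
| $J+2$ | $1-\varsigma$ | $0$ | $-\mu$ |

Take $q(0)=0$. The integral of $q'$ over a period is zero. All these functions are bounded and $C$-smooth.

**The gates.** Each $y_j$ has a target $g_j$.

1. Put $a_{[l]}=\Pi_5((\Omega_1x)_{[l]})$. Let $\hat a_{[l]}$ be the projection of $a_{[l]}^+$ onto the ball of radius $2$, and let $\hat a_{[0]}=1$. The target $g_1$ is the projection onto the unit ball of
$$\big(\mathrm{clip}(2-\|\hat a_{[l+1]}\|)\,\hat a_{[l]}\big)_{0\le l<K}.$$
This is a $3$-Lipschitz function of $a$.
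2. Set $g_{2,v}=\bar y_{1,v}\theta_v$ and $g_{3,v}=(\bar y_{2,v}^+,\bar y_{2,v}^-)$.
3. For $4\le j<J$, set $g_{j,v}=\mathsf S_{2^{j-4}}(\bar y_{j-1,v})$.
4. Set $g_J=|B\bar y_{J-1}|$ entrywise, where $(By)_{(v,\iota,t)}=\frac12\omega_{1,(v,\iota,t)}y_{v,\iota}$. At most four values of $t$ have nonzero weight, so $B$ has operator norm at most $1$.

For $j\ne2$, let $H_j$ be the penalty of Lemma 2 for the equation $\bar y_j=g_j$. Its first argument is $a$ for $j=1$, $B\bar y_{J-1}$ for $j=J$, and $\bar y_{j-1}$ otherwise. The target $g_2$ is hidden from the learner, so we use
$$H_2=\sum_v\omega_{2,v}\big(\|\bar y_{2,v}\|^2-2\bar y_{1,v}\langle\bar y_{2,v},X_v\rangle+\bar y_{1,v}^2\big).$$
Then $H_2^\circ=\sum_v\omega^\circ_{2,v}\|\bar y_{2,v}-g_{2,v}\|^2$, which also satisfies the second inequality in (4).

**The loss.** Choose $C$-smooth functions $\chi,\psi$ with derivatives in $[0,1]$ as follows. The function $\chi$ is the identity on $[0,36]$ and constant beyond $37$. The function $\psi$ vanishes on $[0,1/4]$, has slope one on $[1/2,K]$, and is constant beyond $K+1$. Let $h_s(t)=\int_0^t\min(t',s)\,dt'$. Define
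$$P(\bar u)=-\sum_{l=1}^K\chi\big(\|(\Omega_1\bar u)^+_{[l]}\|^2\big)-30\sum_{k=2}^J\psi\big(\|(\Omega_k\bar u)^+_{[K]}\|\big),$$
$$U(\bar u)=h_{\sqrt n}\big(\|((I-\Omega_{J+1})\bar u)_{[K]}\|\big).$$
The potential $P$ rewards progress down the tree. The penalty $U$ will create the generalization gap.

Let $\mathcal A_1$ be the unit ball, and $\mathcal A_j$ the ball of radius $2+j/J$ for $2\le j<J$. Let $\mathcal A_J$ be the nonnegative part of the ball of radius $3$. Define the convex walls
$$\Gamma=h_{\sqrt n}((\|u\|-R)^+),\qquad\Gamma_0=\Lambda h_1(\|x^-\|),\qquad\Gamma_j=\Lambda h_1(\mathrm{dist}(y_j,\mathcal A_j)).$$
The loss of an ordinary example is
$$f(w;\xi)=P+U+\sum_{j=1}^Jb_j(\tau)H_j+q(\tau)+\Gamma+\sum_{j=0}^J\Gamma_j .\tag{6}$$
This formula does not involve $O$. We write $F^\circ$ for its value at the noiseless example.

Finally, for each set $I$ of leaves, the example space contains a *probe* with loss $h_{\sqrt n}(\|\bar u|_I\|)$. Probes have probability zero and are used only to prove (2).

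**Lemma 4.**

1. *Every loss is $CJ\sqrt n$-Lipschitz and $CJ\sqrt n$-smooth, and $F$ is $CJ$-smooth.*
2. *We have $f\ge-CJK$ and $f(0;\xi)\le CJ$. At a fixed $w$, the quantity $f-U$ varies by at most $CJK$ over ordinary examples.*
3. *Uniformly in $w$ and $O$, the quantities $|\mathbb E_\xi U-U^\circ|$ and $\|\nabla F-\nabla F^\circ\|$ are negligible. So is the probability that a fresh example is dead at a given true leaf.*

*Proof.* The first sum in $P$ acts on disjoint levels, so it is $C\sqrt K$-Lipschitz and $C$-smooth. The second sum is $CJ$-Lipschitz and $CJ$-smooth. The function $h_s$ of the distance to a convex set is $s$-Lipschitz and $1$-smooth. Each $y_j$ enters at most two penalties, and $\Lambda,1/\rho\le CJ$. By the product and chain rules, (6) without the cross term of $H_2$ is $C(J+\sqrt n)$-Lipschitz and $CJ$-smooth. The same holds for probes.

The cross term is $b_2(\tau)$ times a bilinear form in $\bar y_1,\bar y_2$. That form has norm $2\max_v\|\omega_{2,v}X_v\|\le4\sqrt n$. This proves the claims about individual losses in part 1.

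Part 2 follows from $|P|\le CJK$, $|H_2|\le C\sqrt n$, boundedness of the other $H_j$, and nonnegativity of $U$ and the walls. Only the wall $\Gamma_0$ depends on $\xi$, and it varies by at most $C\Lambda$.

For the remaining claims, use uncensored examples. We have $\mathbb EX_v=\theta_v$ and $\mathbb E\langle c_\iota,X_v-\theta_v\rangle^2\le n/(d-1)$. Therefore
$$\mathbb E|\mathrm{dev}_v-\mathrm{dev}_v^\circ|^2\le\zeta^2:=\frac{Kn}{(d-1)\delta^2}.$$
Chebyshev's inequality bounds the probability of death at a true leaf by $\zeta^2$. Also $\|\mathbb E[\omega_{2,v}X_v]-\omega^\circ_{2,v}\theta_v\|\le2\sqrt n\,\zeta$. So the mean bilinear form has norm at most $4$, and $F$ is $CJ$-smooth.

For any fixed vector $y$,
$$\mathbb E\|(\Omega_k-\Omega_k^\circ)y\|^2\le\zeta^2\|y\|^2,\qquad\mathbb E\|(B-B^\circ)y\|^2\le\zeta^2\|y\|^2/\delta.$$
The first bound holds for $\Omega_1^2$ with an extra factor $4$. In (6), these operators act on fixed vectors of norm at most $4R$, and the results enter Lipschitz functions. Together with the estimate for $H_2$, this makes $\sup|F-F^\circ|$ and $\sup|\mathbb EU-U^\circ|$ negligible. Finally, any bounded $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le4L\sup|g|$. Apply this to $g=F-F^\circ$. ∎

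### A.4 Stationary Points Have Large Norm on True Leaves

**Lemma 5.** *For every $w$ we have $U^\circ\le8R\|\nabla F^\circ(w)\|$. If $\|\nabla F^\circ(w)\|\le\nu$, then $\bar u=u$ and $\sum_{v\ \mathrm{true}}u_v^2\ge K^2$.*

*Proof.* All terms in this proof are noiseless, and we drop their superscripts.

**Step 1: the outer wall.** View $G=F^\circ-\Gamma$ as a function of $\bar u$. The contributions to $\langle\nabla G,\bar u\rangle$ are at least $-CJK$ from $P$, zero from $U$, and $-10\Lambda$ from $\Gamma_0$. The contribution from $H_1$ is at least $-C\sqrt K$, because $\|D\Pi_5(z)z\|\le10$ on each level. For large $C_2$, the total is at least $-\nu R$. So, when $\|u\|\ge R$, the radial derivative of $F^\circ$ in $u$ is at least
$$\min(\|u\|-R,\sqrt n)-\nu.\tag{7}$$

The gradient of $U$ is supported on leaves that are not true. On those coordinates, the gradients of $P$ and $H_1$ vanish and $x_v=u_v$. The gradients of $U,\Gamma,\Gamma_0$ there are zero or have the sign of $u_v$.

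If $\|u\|<2R$, it follows that $\|\nabla U\|\le\|\nabla F^\circ\|$, and convexity gives $U\le2R\|\nabla F^\circ\|$. Otherwise $U\le4R\sqrt n$, and (7) gives $\|\nabla F^\circ\|\ge\sqrt n/2$. This proves the first claim.

Assume from now on that $\|\nabla F^\circ\|\le\nu$. By (7), $\bar u=u$ and $\|\nabla\Gamma\|\le2\nu$.

**Step 2: the other walls.** Both $\nabla P$ and $\nabla_u\Gamma_0$ are entrywise nonpositive. By Step 1, the vectors $\nabla P,\nabla U,\nabla_u\Gamma_0$ never have opposite signs in a coordinate. Since $\|\nabla_uH_1\|\le10$,
$$\|\nabla P\|,\ \|\nabla_u\Gamma_0\|\le10b_1+3\nu\le11.\tag{8}$$
Hence the gradient in $y_j$ of $F^\circ-\Gamma_j$ is bounded by an absolute constant independent of $\Lambda$. For $y_J$, this uses (8) and the chain rule through $x$. Since $\|\nabla\Gamma_j\|=\Lambda\min(\mathrm{dist}(y_j,\mathcal A_j),1)$, a large $C_1$ gives
$$\|x^-\|\le\rho,\qquad\mathrm{dist}(y_j,\mathcal A_j)\le\rho.\tag{9}$$
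Thus $\|y_j\|\le4$ and $\bar y_j=y_j$. The gates $g_2,\dots,g_J$ do not increase norms and $\rho\le1/J$, so $g_j\in\mathcal A_j$ for every $j$.

In Steps 3 and 4, suppose for contradiction that
$$\|(\Omega_1x)^+_{[K]}\|\le1.\tag{10}$$

**Step 3: small gate errors produce progress.** Let $\mathcal G$ be the set of non-root nodes $v$ with $\omega_{1,v}=1$ whose level $l$ satisfies $\|(\Omega_1u)_{[l]}^+\|\le6$. We claim that
$$\sum_jH_j\ge c_0\qquad\text{or}\qquad\|y_J^+|_{\mathcal G}\|^2\ge c_0.\tag{11}$$

Write $s=g_1\ge0$. By (10), there is a first level $l\ge1$ with $\|\hat a_{[l]}\|\le1$. The preceding level has norm at least one, so $\|s\|=1$.

If $s_v>0$, then $\mathrm{dev}_v<2$, and the level $l$ of the children of $v$ has $\|a_{[l]}^+\|<2$. By (9), clipping is inactive on that level, so $\|(\Omega_1u)_{[l]}^+\|\le2+4$. Hence every child of $v$ with discrepancy at most $\delta$ lies in $\mathcal G$.

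Assume $\sum_jH_j<c_0$. For $s_v>0$, let $e_{j,v}$ be the norm of block $v$ of $y_j-g_j$. For $j=J$, this block consists of the children of $v$. Put $e_v=\sum_je_{j,v}$. By (4), (5) and Minkowski's inequality,
$$\Big(\sum_{v:\,s_v>0}e_v^2\Big)^{1/2}\le c_0+J\rho+\sqrt{c_0}\le\frac1{200}.$$
So the nodes with $e_v\le s_v/100$ carry at least $3/4$ of $\sum_vs_v^2$. Fix such a node.

The block $y_{3,v}$ is within $e_{1,v}+e_{2,v}+e_{3,v}$ of $s_v(\theta_v^+,\theta_v^-)$. Suppose a block is within $e\le s_v/100$ of $\ell z^{\otimes k}$, where $\|z\|=1$ and $\ell\ge0.99s_v$. Its normalization is within $2e/\ell<1/6$ of $z^{\otimes k}$. Its nearest tensor power $z'^{\otimes k}$ is therefore within $5e/s_v$ of $z^{\otimes k}$. Choosing the sign of $z'$ when $k$ is even, we have $\langle z,z'\rangle\ge\langle z,z'\rangle^k$, and so $\|z-z'\|\le5e/s_v$. By Lemma 3, the next target is $\ell'z'^{\otimes2k}$ with $|\ell'-\ell|\le e$.

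By induction, $y_{J-1,v}$ is within $e_{J-1,v}$ of $\ell z^{\otimes m}$, where
$$\ell\ge0.99s_v,\qquad\|z\|=1,\qquad\|z-(\theta_v^+,\theta_v^-)\|\le0.05.$$
The squared entries of $z^{\otimes m}$ give the law of a string $\iota$ of $m$ independent draws from $\pi=(z_i^2)$. Its empirical frequencies satisfy
$$\mathbb E\|\sqrt{\hat\pi}-|z|\|^2\le\sum_{i:\,\pi_i>0}\frac{\mathbb E(\hat\pi_i-\pi_i)^2}{\pi_i}\le\frac{2d}m\le\frac1{200}.$$
With probability at least $1/2$, we therefore have $\|c_\iota-\theta_v\|\le\sqrt2(0.1+0.05)<0.3$. For each such $\iota$, rounding $\langle c_\iota,\theta_v\rangle$ down to $\delta\mathbb Z$ gives a child in $\mathcal G$. On these children, $y_J^+$ has norm at least
$$\frac{0.99s_v}{2\sqrt2}-\frac{s_v}{100}\ge\frac{s_v}3.$$
Summing squares gives $\|y_J^+|_{\mathcal G}\|^2\ge1/12$, which proves (11).

**Step 4: the clock cannot stop.** Differentiate $F^\circ$ in the direction $\dot\tau=1$, $\dot u=\lambda'\Omega_1y_J$, $\dot y=0$. This direction has bounded norm, keeps $x$ fixed to first order, and is orthogonal to $\nabla U$. Stationarity and $\|\nabla\Gamma\|\le2\nu$ give $|Z|\le C\nu$, where
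$$Z=q'+\sum_jb_j'H_j+\lambda'\langle\nabla P,\Omega_1y_J\rangle.$$
We show that $Z\le-\mu+C\rho$ in every phase, with $C$ independent of $c_1$.

*Phase $j\le J$.* Here $\nabla_{y_j}F^\circ=b_j\nabla_{y_j}H_j+\nabla\Gamma_j$. Since $g_j\in\mathcal A_j$, we have $\langle\nabla\Gamma_j,y_j-g_j\rangle\ge0$. Taking the inner product with $y_j-g_j$ and using (4) gives $b_j(H_j-22\rho)^+\le16\nu$. As $b_j'\le6\sqrt{b_j}$ and $H_j\le C$, we get $b_j'H_j\le C(\rho+\sqrt\nu)\le C\rho$.

*Phase $J+1$.* For $v\in\mathcal G$, we have $-\partial_vP\ge2u_v^+\ge2(\lambda y_{J,v}-x_v^-)$. Elsewhere $-\partial_vP\ge0$. By (8) and (9), the negative entries of $y_J$ contribute at most $C\rho$. Hence
$$-\langle\nabla P,\Omega_1y_J\rangle\ge2\lambda\|y_J^+|_{\mathcal G}\|^2-C\rho.$$
By (11),
$$Z=-\mu+\lambda'\Big[c_0\lambda-\sum_jH_j+\langle\nabla P,\Omega_1y_J\rangle\Big]\le-\mu+C\rho.$$

*Phase $J+2$.* All $b_j$ vanish, so (8) gives $\|\nabla P\|\le3\nu$ and $Z\le-\mu+C\nu$.

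For small $c_1$, these bounds contradict $|Z|\le C\nu$. So (10) is false.

**Step 5: the leaf norm is large.** Let $\sigma_k=\|(\Omega_ku)^+_{[K]}\|$, which is nondecreasing in $k$. By (9) and the failure of (10), $\sigma_1\ge1/2$.

Suppose $\sigma_J<K$. Since $2^{J-2}\ge K$, some $k\in\{2,\dots,J\}$ has $\sigma_k\le2\sigma_{k-1}$. By (5), $\omega_{k,v}^2\ge\omega_{k-1,v}$. So the gradient of $30\psi(\sigma_k)$ has norm at least $30\sigma_{k-1}/\sigma_k\ge15$. All terms of $\nabla P$ have the same sign, and this contradicts (8).

Thus $\sigma_J\ge K$. At depth $K$, the weights $\omega_{J,v}\le1$ are supported on true leaves, which completes the proof. ∎

### A.5 True Leaves Identify Many Examples

Draw the matrices $O_v$ independently from Haar measure, and then draw $S\sim\mathcal D_O^N$. Call a leaf *light* if fewer than $Kn/16$ training examples are dead at it.

**Lemma 6.** *For every algorithm, the expectation of $\sum_{v\ \mathrm{true\ and\ light}}\bar u_v^2$ at its output is negligible.*

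*Proof.* Let $\mathcal F$ be generated by $S$, the latent vectors $z_1,\dots,z_N$, and the algorithm's randomness. Except with probability $N^2/(d-1)$, the latent vectors use distinct basis indices. Work on that event.

Fix a non-leaf $v$, and let $I$ be the set of examples live at $v$. Given the latent vectors and all other rotations, $I$ is determined. Because of censoring, $S$ then depends on $O_v$ only through $X_{i,v}=O_vz_i$ for $i\in I$. So, given $\mathcal F$, the matrix $O_v$ is uniform among orthogonal matrices with these values.

Since $\langle z_i,z_{i'}\rangle=1+n\mathbf 1_{i=i'}$, the projection of $e_0$ onto their span is $(|I|+n)^{-1}\sum_{i\in I}z_i$. Consequently,
$$\theta_v=\frac1{|I|+n}\sum_{i\in I}X_{i,v}+Y_v.\tag{12}$$
Given $\mathcal F$, the vector $Y_v$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $d-N$.

Now fix a light leaf. On some edge of its path, say from $v$ to $(v,\iota,t)$, the set $D\subseteq I$ of newly dead examples has size below $n/16$. The first such edge is $\mathcal F$-measurable. By (12),
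$$\sum_{i\in I}\langle c_\iota,X_{i,v}-\theta_v\rangle=n\langle c_\iota,\theta_v\rangle-(|I|+n)\langle c_\iota,Y_v\rangle.$$
Suppose the leaf is true. Then $\langle c_\iota,\theta_v\rangle\ge15/32$, and each $i\in I\setminus D$ contributes at most $1/(16N)$ on the left. The vectors $X_{i,v}-\theta_v$ are orthogonal with norm $\sqrt n$, so $D$ contributes at most $\sqrt{n|D|}\le n/4$. Hence
$$(|I|+n)\langle c_\iota,Y_v\rangle\ge\frac{7n}{32}-\frac1{16}\ge\frac18.$$
By Chebyshev's inequality, a light leaf is therefore true with conditional probability at most $64(N+n)^2/(d-N)$.

The output and the set of light leaves are $\mathcal F$-measurable, and $\|\bar u\|\le4R$. The expectation is thus at most
$$16R^2\Big(\frac{N^2}{d-1}+\frac{64(N+n)^2}{d-N}\Big).\qquad∎$$

### A.6 Proof of Theorem 2

First suppose that $\mathbb E\|\nabla F(A(S))\|\le\nu/8$ for every $O$ in the unnormalized problem. All expectations below include the Haar prior. Let $I_i$ be the set of true leaves at which $\xi_i$ is dead, and let
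$$\phi_i(w)=h_{\sqrt n}(\|\bar u|_{I_i}\|).$$

By Markov's inequality and Lemma 4, $\|\nabla F^\circ(A(S))\|\le\nu$ with probability at least $3/4$. By Lemma 6, with probability at least $3/4$ the squared norm on true light leaves is at most $1/2$. Suppose both events hold, and let $M$ be the norm of $u$ on true leaves. Lemma 5 gives $M\ge K$, and
$$\sum_{i=1}^N\|u|_{I_i}\|^2\ge\frac{Kn}{16}\Big(M^2-\frac12\Big)\ge\frac{KnM^2}{32}.$$
For $0\le t\le M$, the inequalities $M\ge K\ge\sqrt n$ imply
$$h_{\sqrt n}(t)\ge\tfrac12\min(t^2,\sqrt n\,t)\ge\frac{K\sqrt n}{2}\cdot\frac{t^2}{M^2}.$$
Both events hold with probability at least $1/2$, so
$$\frac1N\sum_i\mathbb E\,\phi_i(A(S))\ge\frac{K^2n^{3/2}}{128N}.\tag{13}$$

**Stability.** Let $S^{(i)}$ replace $\xi_i$ by a fresh example. Given $O$, the output $A(S^{(i)})$ is independent of $\xi_i$. Since $h_{\sqrt n}(t)\le t^2/2$, Lemma 4 shows that $\mathbb E\phi_i(A(S^{(i)}))$ is negligible, and hence at most $1/(256N)$. Each realization of $\phi_i$ is the loss of a probe. Subtracting from (13) gives
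$$\gamma(A)\ge\frac{K^2n^{3/2}}{256N}.\tag{14}$$

**Generalization error.** The weight $\omega_{J+1,v}$ vanishes at dead leaves, so the term $U$ of example $i$ is at least $\phi_i$. By Lemmas 4 and 5, the population value of $U$ at the output has expectation at most $8R\nu+1\le CJK$. By Lemma 4, all other terms change $F_S-F$ by at most $CJK$. Therefore
$$\mathbb E[F_S(A(S))-F(A(S))]\ge\frac{K^2n^{3/2}}{128N}-CJK.\tag{15}$$
This holds on average over $O$, and hence for some $O$.

**Normalization.** Take $K=n$ if $p=5$, and $K=\sqrt n$ if $p=4$. For a large absolute constant $C_3$, replace each loss by
$$\tilde f(w;\xi)=1+\frac1{C_3JK}\,f\Big(\frac K{\sqrt n}w;\xi\Big).$$
By Lemma 4, this loss is nonnegative and $1$-Lipschitz, and the initial gap is at most one. Assumption 3 follows from Lipschitzness and the finite support of $\mathcal D_O$. The population smoothness is at most $K/n\le1$. The sample smoothness is at most $K/\sqrt n$, which equals one when $p=4$. So the problem belongs to $\mathcal P_p$.

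Gradients are divided by $C_3J\sqrt n$. Choose
$$\sqrt n=\Big\lfloor\frac{\nu}{8C_3J\epsilon}\Big\rfloor=\Theta\Big(\frac1{J^3\epsilon}\Big).$$
This is at most $Q$, and it is at least one when $\epsilon\le c/\mathcal L^3$. Accuracy $\epsilon$ then implies the hypothesis of (13). Dividing (14) and (15) by $C_3JK$ gives a main term of order
$$\frac{Kn^{3/2}}{JN}=\frac{n^{p/2}}{JN}=\Theta\Big(\frac1{J^{3p+1}N\epsilon^p}\Big),$$
and makes the additive term in (15) at most one. Since $3p+1\le16$, this proves (2) and (3) for $r=1$.

**Matrix parameters.** Let $d'$ be the dimension of $w$, and take $r'=rd'$. Split each row of $W$ into $r$ blocks of length $d'$. Apply the loss to $w=r^{-1/2}\sum_iW_{i,\text{block }i}$. This linear map is onto and has norm one, so it preserves the assumptions. The matrix gradient is $r^{-1/2}I_r\otimes(\nabla_wF)^\top$, whose nuclear norm is $\sqrt r\,\|\nabla_wF\|$. Every accurate matrix algorithm thus yields an accurate vector algorithm with the same losses. ∎

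## Appendix B: Convergence Analysis

**Proof of Theorem 3.** Let $\Theta_t=M_t-\nabla F(W_{t-1})$, so that $\|\Theta_0\|\le1$. Then
$$\Theta_t=(1-\beta)\Theta_{t-1}+\beta\big(\nabla f_t(W_{t-1})-\nabla F(W_{t-1})\big)+(1-\beta)D_t,$$
where
$$D_t=\alpha\big(\nabla f_t(W_{t-1})-\nabla f_t(W_{t-2})\big)-\big(\nabla F(W_{t-1})-\nabla F(W_{t-2})\big).$$
The examples used are i.i.d., and each step has norm at most $\eta$. If $\alpha=0$, then $\|D_t\|\le\eta$. If $\alpha=1$, Assumption 5 makes $D_t$ a martingale difference with second moment at most $\eta^2$. Unrolling the recursion and using orthogonality of martingale differences gives
$$\mathbb E\|\Theta_t\|\le(1-\beta)^t+\sqrt\beta+\eta\beta^{-1+\alpha/2}.$$

Next, $\langle\nabla F(W_{t-1}),U_tV_t^\top\rangle\ge\|\nabla F(W_{t-1})\|_*-2\sqrt r\|\Theta_t\|$. By smoothness,
$$F(W_t)\le F(W_{t-1})-\frac\eta{\sqrt r}\|\nabla F(W_{t-1})\|_*+2\eta\|\Theta_t\|+\frac{\eta^2}2.$$
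Summing over $t$ and using Assumption 4,
$$\frac1T\sum_{t=0}^{T-1}\frac{\mathbb E\|\nabla F(W_t)\|_*}{\sqrt r}\le\frac1{\eta T}+\frac\eta2+2\Big(\frac1{\beta T}+\sqrt\beta+\eta\beta^{-1+\alpha/2}\Big).$$
With (1), the right side is at most $8T^{-1/(p-1)}$. ∎
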